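# The Price of Forgetting in Next Value Learning

Claude

*Autonomous unpublished manuscript*

### Long Term Memory versus Errors for Polynomials

**Abstract**

A learner which remembers all its data predicts an integer-valued polynomial of degree $k$ with $k+1$ errors. Kaufmann and Stephan obtained $5k^2$ errors with a long term memory quadratic in the size $s$ of the numbers seen. This paper asks how many errors a given memory bound $l(s)$ really costs. The answer is governed by the Legendre transform $l^*$ of $l$. Let $\tau=l^*(k)/k^2$. Under mild regularity conditions on $l$ the following is shown. For subquadratic memory the optimal number of errors is $k\cdot4^{(1+o(1))\tau}$, and polynomially many errors are possible iff $l(s)=\Omega(s^2/\log s)$. For memory $\lambda s^2$ it is $k\cdot2^{\Theta(1/\lambda)}$. For superquadratic memory it lies between $k+(1-o(1))k\tau$ and $k+O(k\tau+k^{0.525})$. All upper bounds are attained in polynomial time. In the last case the learner discards the low digits of its data and later recomputes them from congruences modulo primes.

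## 1 Introduction

A next value learner, or NV-learner [2], reads $f(0),f(1),\ldots$ in this order and has to announce each value before seeing it. In the limited memory model of Freivalds, Kinber and Smith [4] it knows about earlier data only what it has written into a bounded long term memory. Kaufmann and Stephan [7] combined the two notions. One of their examples is the class of integer-valued polynomials, that is, of the rational polynomials which map integers to integers. Their model is as follows, where the size of an integer is the number of binary digits of its absolute value.

- Stages: In stage $x$ the learner receives $x$ and, if $x>0$, the value $f(x-1)$ and the memory written in stage $x-1$. It predicts $f(x)$ and writes a new memory. It is not told the degree of $f$.
- Long term memory: Let $n$ be the size of $x$, let $o$ be the largest size of any $f(y)$ with $y<x$, and let $s=n+o$. The learner *has memory $l$* if it always writes at most $l(s)+C$ bits, where $C$ is a constant.
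- Computation time: A *polynomial time* learner uses time polynomial in $s$ in each stage.
- Number of errors: $\mathrm{err}_M(k)$ is the supremum of the number of false predictions of $M$ on the integer-valued polynomials of degree at most $k$.

The proof of [7, Example 3.6] gives $5k^2$ errors with memory $2s^2$. It also shows that memory polynomial in $n$ alone is incompatible with polynomially many errors. Without a memory bound, $k+1$ errors are necessary and sufficient. So it is natural to ask which part of the difference is really caused by forgetting, and how this part depends on $l$.

In this model the function being learned also determines how much memory is available. An adversary who chooses large values can hide much information in them, but thereby enlarges the memory. About $ks$ bits can be hidden in $k$ values of size $s$, and $l(s)$ bits can be kept. The largest deficit is the Legendre transform
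$$l^*(k)=\max_{s\ge0}\,(ks-l(s)).$$
The present work shows that this deficit controls the number of errors. Table 1 lists instances of the results. The lower bounds hold for learners of arbitrary computational power and the upper bounds are attained in polynomial time.

| long term memory | errors for degree at most $k$, $k$ large |
|---|---|
| $s^{3/2}$ | $2^{(8/27+o(1))k}$ |
| $s^c$, $1<c<2$ | $2^{\Theta(k^{(2-c)/(c-1)})}$ |
| $\lambda s^2/\log(s+2)$ | $k^{1+1/(2\lambda)+o(1)}$ |
| $\lambda s^2$ | $k\cdot 2^{\Theta(1/\lambda)}$ |
| $s^{5/2}$ | between $k+0.32\,k^{2/3}$ and $k+0.46\,k^{2/3}$ |
| $s^c$, $2<c\le 61/21$ | $k+\Theta(k^{1/(c-1)})$ |
| $s^c$, $c>61/21$ | between $k+\Omega(k^{1/(c-1)})$ and $k+O(k^{0.525})$ |

Table 1: Memory versus Errors

In particular the memory $2s^2$ of [7] permits linearly many errors, while no polynomial memory bound permits $k+O(1)$ errors. The gap in the last row reflects what is known about primes in short intervals and is not closed here.

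The closest earlier work is [7], from which both the window of recent values and the idea of describing a function by a memory content are taken. Stephan and Zeugmann [10] studied the average number of examples needed to learn a polynomial. Kiro and Nishry [8], following Elkies and Speyer, counted integer-valued polynomials under growth constraints. Von zur Gathen and Roche [5] used a prime close to $N$ to bound the degree of polynomials with two values on $\{0,\ldots,N\}$. Cohen, Shpilka and Tal [3] treated larger ranges by combining several primes, and Sun and Wang [11] improved the bound for two values. Section 4 turns the congruence method of [3, 5] into an algorithm which restores lost data.

Logarithms are binary, $\Delta f(x)=f(x+1)-f(x)$ and $\nabla f(x)=f(x)-f(x-1)$. The expression $o(1)$ has its usual meaning and does not refer to the parameter $o$. The threshold in "for large $k$" may depend on $l$, on the learner and on all fixed parameters.

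## 2 Memory Bounds and Counting

This section fixes the memory bounds under consideration and provides the counting argument behind both lower bounds.

**Definition 2.1** A continuous function $l:[0,\infty)\to[0,\infty)$ which is positive for $s>0$ is *regular* if

- $l(s)/s^{1+\delta}$ is nondecreasing for some $\delta>0$;
- $l(s)/s^2$ is nonincreasing ($l$ is *at most quadratic*) or nondecreasing ($l$ is *at least quadratic*);
- $l$ is bounded by a polynomial, and for natural $s$ an integer between $l(s)$ and $l(s)+2$ can be computed in time polynomial in $s$.

For real $t>0$ let $\tau(t)=l^*(t)/t^2$ and let $\sigma(t)$ be the positive solution of $l(s)=ts$.

The solution exists and is unique since $l(s)/s$ increases strictly from $0$ to $\infty$. All bounds in Table 1 are regular. Algorithms tacitly use the computable integer in place of $l(s)$, which only gives them more room and is covered by the constant $C$.

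**Lemma 2.2** *Let $l$ be regular and let $s^*$ maximize $ts-l(s)$.*

(a) *$t^{\Omega(1)}\le\sigma(t)\le t^{O(1)}$ for $t\to\infty$.*

(b) *$t\tau(t)\le s^*\le\sigma(t)\le C_\delta\, t\tau(t)$, where $C_\delta=2/(1-2^{-\delta})$.*

(c) *$t\tau(t)$ is nondecreasing. The function $\tau$ is nondecreasing if $l$ is at most quadratic and nonincreasing if $l$ is at least quadratic.*

**Proof** (a): One has $t=l(\sigma(t))/\sigma(t)$, and for $s\ge1$ the quotient $l(s)/s$ lies between $l(1)s^\delta$ and a polynomial.

(b): The first inequality follows from $l^*(t)\le ts^*$. The second holds since $ts-l(s)<0$ for $s>\sigma(t)$. For the third, $l(\sigma(t)/2)\le2^{-1-\delta}t\sigma(t)$ gives $l^*(t)\ge(1-2^{-\delta})t\sigma(t)/2$.

(c): This is read off from
$$t\tau(t)=\max_{s\ge0}\Big(s-\frac{l(s)}t\Big),\qquad \tau(t)=\max_{v>0}\Big(v-v^2\,\frac{l(tv)}{(tv)^2}\Big).\tag{1}$$
∎

For $l(s)=\lambda s^c$ with $c>1$, differentiation gives
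$$k\tau(k)=\Big(1-\frac1c\Big)\Big(\frac k{c\lambda}\Big)^{1/(c-1)}.\tag{2}$$

The next lemma is a quantitative form of the Kolmogorov complexity argument in [7].

**Lemma 2.3** *Let $b,q,w,x$ be natural numbers and let the functions in a family $F$ be distinguished by their values at $x,\ldots,x+w$. Assume that these values have size at most $b$ and that on every $f\in F$ a given learner writes at most $L$ bits in stage $x$. Then at most*
$$2^{L+1+w+(q+1)(b+1)}$$
*members of $F$ cause at most $q$ errors in the stages $x+1,\ldots,x+w$.*

**Proof** These stages can be simulated from the memory written in stage $x$, the value $f(x)$, the set of stages with an error and the true values at those stages. So these data determine $f$. There are at most $2^{L+1}$ memories, $2^w$ sets and $2^{b+1}$ choices for each value. ∎

## 3 Learning with at Most Quadratic Memory

With little memory the learner has to wait until the growth of $f$ has paid off the deficit $l^*(k)$. Roughly speaking, every doubling of $x$ pays $k^2/2$ bits, so that $2\tau(k)$ doublings are needed. The next two theorems make this precise.

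**Theorem 3.1** *Let $l$ be regular and let $M$ have memory $l$. For all large $k$ with $\tau=\tau(k)\ge5$,*
$$\mathrm{err}_M(k)\ \ge\ \frac{k}{2^{12}C_\delta\,\tau}\cdot4^{\tau k/(k+3)}.$$

**Proof** Let $s^*$ maximize $ks-l(s)$ and put
$$u=\Big\lfloor\frac{2k(\tau-5)}{k+3}\Big\rfloor,\qquad T=k2^u,\qquad b=\lfloor s^*\rfloor-\mathrm{size}(T).$$
Here $\mathrm{size}(T)=\mathrm{size}(k)+u$. Since $s^*\ge k\tau$ and $u\le2\tau$, the number $b$ is positive for large $k$. Let $F$ consist of all polynomials
$$f(x)=\sum_{j=0}^k a_j\binom xj\qquad\text{with integers}\quad 0\le a_j<\frac{2^b}{(k+1)\binom Tj}.$$
They satisfy $0\le f(x)<2^b$ for $x=0,\ldots,T$. Hence $s\le s^*$ in all stages up to $T$, and the memory has at most $L=ks^*-k^2\tau+C$ bits.

For $1\le j\le k$ one has $\log\binom Tj\le ju+j\log(ek/j)\le ju+k\log e$. An interval $[0,A)$ contains at least $A$ integers. So for large $k$,
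$$\log|F|\ \ge\ (k+1)b-\tfrac12uk(k+1)-2k^2.$$

Let $q=\lfloor k^2/\sigma(k)\rfloor$. Then $q(b+1)\le k^2$, because $b+1\le s^*\le\sigma(k)$. Divide the stages $1,\ldots,T$ into $2^u$ blocks of length $k$ and apply Lemma 2.3 with $w=k$ to any block. The fraction of $F$ which causes at most $q$ errors in this block is at most $2^E$, where
$$\begin{aligned}E&=k(s^*-b)-k^2\tau+\tfrac12uk(k+1)+3k^2+k+C+2\\&\le\tfrac12uk(k+3)-k^2\tau+3k^2+O(k\log k)\\&\le-2k^2+O(k\log k).\end{aligned}$$
The second line uses $s^*-b\le u+\mathrm{size}(k)+1$.

So in each block at least half of $F$ causes at least $q+1\ge k/(C_\delta\tau)$ errors. By averaging, some $f\in F$ causes at least $2^{u-1}k/(C_\delta\tau)$ errors. Finally $2^u\ge2^{-11}4^{\tau k/(k+3)}$. ∎

The matching learner may store its window as a table of differences. For large $x$ the higher differences are much shorter than the values.

**Theorem 3.2** *Let $l$ be regular and at most quadratic. There is a polynomial time learner $M$ with memory $l$ and $\mathrm{err}_M(k)\le2^{12}\,k\cdot4^{\tau(k)}$ for all large $k$.*

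**Proof** An integer of size $z$ is written in a self-delimiting code with $z+2\,\mathrm{size}(z)+2\le3z+2$ bits. A window $f(N-w+1),\ldots,f(N)$ has two representations: the list of these values and the list $\nabla^0f(N),\ldots,\nabla^{w-1}f(N)$. The memory consists of $o$, one bit naming the representation, and the list. The window *fits* if this takes at most $l(s)$ bits in one of the two representations. The learner predicts $0$ in stage $0$ and acts in stage $N+1$ as follows.

> Append $f(N)$ to the window and update $o$.
>
> Predict according to the polynomial of least degree which interpolates the window.
>
> Store the longest suffix of the window which fits. If none fits, store only $o$.

The bounds on memory and time are kept. A nonempty window of at most $k$ plain values takes at most $6ks$ bits in total. Therefore

$$\text{every window of length at most $k$ fits if } s\ge\sigma(6k).\tag{3}$$

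Let $f$ have degree exactly $k$, with $k$ large, and put $u=\lceil2\tau(k)\rceil+10$. It is now shown that every window of length at most $k$ fits whenever $N\ge k2^u$. By (3) and Lemma 2.2 (a) one may assume $s\le k^{O(1)}$.

The polynomial $g(t)=f(N-2^ut)$ satisfies $|g(i)|<2^o$ for $i=0,\ldots,k$, and thus $|\Delta^ig(0)|<2^{o+i}$. For complex $t$ with $|t|\le2k$ one has $|\binom ti|\le\binom{2k+i-1}i\le2^{2k+i}$. Newton's formula gives
$$|g(t)|\le\sum_{i=0}^k2^{o+i}\,2^{2k+i}<2^{o+4k+1}.$$
Cauchy's estimate on discs of radius $k$, together with $j!\le k^j$, yields $|g^{(j)}(t)|<2^{o+4k+1}$ for $j\le k$ and real $t\in[0,k]$. By the mean value theorem for differences, $\nabla^jf(N)=f^{(j)}(\xi)$ for some $\xi\in[N-j,N]$. Consequently
$$|\nabla^jf(N)|<2^{o+4k+1-ju}\qquad(j=0,\ldots,k).$$
All these exponents are positive, since $\nabla^kf(N)$ is a nonzero integer. So they bound the sizes of the differences.

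Moreover $o=s-n\le s-u$, and the coding overhead is $O(k\log k)$. Hence the memory containing the first $k$ differences has length at most
$$k(s-u)+k(4k+1)-\tfrac12uk(k-1)+O(k\log k)\ \le\ ks+5k^2-\tfrac12uk^2.$$
By the choice of $u$ this is at most $ks-l^*(k)\le l(s)$, as claimed.

So from $N=k2^u$ on the last $k$ entries of the window are never discarded. For $N\ge k2^u+k$ the learner interpolates at least $k+1$ values and obtains $f$. It makes at most $k2^u+k+1\le2^{12}k\,4^{\tau(k)}$ errors.

This bound is increasing in $k$ by Lemma 2.2 (c). Degrees below a fixed threshold $k_0$ cause only a bounded number of errors, since (3) applies as soon as $n\ge\sigma(6k_0)$. Thus for large $k$ the bound covers all degrees up to $k$. ∎

If $l(s)/s^2\to0$ then $\tau(k)\to\infty$ by (1), and the two theorems match.

**Corollary 3.3** *If $l$ is regular and $l(s)/s^2\to0$, the optimal number of errors is $k\cdot4^{(1+o(1))\tau(k)}$.*

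The first two rows of Table 1 now follow from (2). For $l(s)=\lambda s^2/\log(s+2)$ one has $\sigma(k)=\Theta(k\log k)$. Lemma 2.2 (b) then gives $\log(s^*+2)\sim\log k$, so $\tau(k)\sim(\log k)/(4\lambda)$. This is the third row.

Exact learning in the sense of [7] requires the number of errors to be polynomial in the size $m$ of the concept. Let $m$ be the length of the coded list $a_0,\ldots,a_k$ with $f(x)=\sum_j a_j\binom xj$. Any polynomially related measure gives the same result: the quadratic memory of [7] can be lowered by a logarithmic factor and not further.

**Corollary 3.4** *For regular $l$, the integer-valued polynomials are NV-learnable with memory $l$ and $m^{O(1)}$ errors iff $l(s)=\Omega(s^2/\log s)$.*

**Proof** ($\Rightarrow$): The polynomials used in Theorem 3.1 have $m\le k^{O(1)}$, since $b\le\sigma(k)$. That theorem therefore forces $\tau(k)=O(\log k)$, and so $\sigma(k)=O(k\log k)$. For large $s$ there is thus some $k=\Omega(s/\log s)$ with $\sigma(k)\le s$, and then $l(s)\ge ks$.

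($\Leftarrow$): Use Theorem 3.2 with the bound $\lambda s^2/\log(s+2)$ for a small $\lambda>0$. The number of errors is polynomial in the degree, which is at most $m$. ∎

## 4 Recomputing Forgotten Digits

A learner which has lost its data at about stage $k$ needs $k$ further stages to fill its window again. To come close to $k$ errors, the learner of Section 5 restores the old data instead. Doing so amounts to a closest vector problem in a lattice of high dimension. This section solves it in polynomial time, one value after the other, by working from both ends of the data towards the middle.

**Definition 4.1** A pair of rationals $(\theta,\gamma)$ with $0<\theta<1$ and $\gamma>0$ is *admissible* if there is an $N_0$ such that, for $N\ge N_0$ and $N^\theta\le r\le N/6$, the primes in every interval $(y,y+r]\subseteq[N/3,N]$ have product at least $2^{\gamma r}$.

Two published results on the prime counting function $\pi$ are used.

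- Baker, Harman and Pintz [1] proved $\pi(y+y^{0.525})-\pi(y)=\Omega(y^{0.525}/\ln y)$. Disjoint intervals of this form cover a constant fraction of every interval in Definition 4.1 with $\theta=0.525$. So $(0.525,\gamma)$ is admissible for some $\gamma$.
- Huxley [6] proved that $\pi(y+r)-\pi(y)\sim r/\ln y$ uniformly for $y^\theta\le r\le y$ if $\theta>7/12$. So $(\theta,\gamma)$ is admissible whenever $\theta>7/12$ and $\gamma<\log e$.

For the rest of the section an admissible pair is fixed.

**Theorem 4.2** *There is a polynomial time algorithm with the following property. Its input consists of integers $N\ge N_0$, $r$ with $N^\theta\le r\le N/6$, and $v_0,\ldots,v_N$. If an integer-valued polynomial $f$ of degree at most $N-2r$ satisfies*
$$|f(y)-v_y|<2^{\gamma r-1}\quad(0\le y\le N),\qquad f(y)=v_y\quad(N-r<y\le N),$$
*then the output is $f(0),\ldots,f(N)$. In particular there is at most one such $f$.*

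**Proof** The invariant is that the first $a$ and the last $a'$ values of $f$ on $\{0,\ldots,N\}$ are known and that $\max\{a,a'\}\ge r$. Initially $a=0$ and $a'=r$. While $a+a'\le N$, the shorter of the two known parts is extended by one value. Replacing $f(y)$ by $f(N-y)$ if necessary, one may assume $a\le a'$. Then $a\le N/2$ and $a'\ge r$, and $f(a)$ has to be found.

Let $p$ be any prime with $N-a-r<p\le N-a$, and let $g=\Delta^pf$. This polynomial is integer-valued. Since $p$ divides $\binom pi$ for $0<i<p$,
$$g(y)\equiv f(y+p)-f(y)\pmod p\tag{4}$$
for all integers $y$. Furthermore
$$\deg g\le N-2r-p\le a-r-1.$$

If $a\le r$ then $g=0$. Otherwise consider the arguments $y=r,\ldots,a-1$. They satisfy $N-a'\le N-a<y+p\le N$. So both $f(y)$ and $f(y+p)$ are known, and (4) gives $g(y)$ modulo $p$. The equation $\Delta^{a-r}g(r)=0$ expresses $g(a)$ as an integer combination of $g(r),\ldots,g(a-1)$. In both cases $g(a)$ is now known modulo $p$.

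The value $f(a+p)$ is known as well, because $N-a'\le N-r<a+p\le N$. Thus (4) with $y=a$ gives $f(a)$ modulo $p$.

The interval $(N-a-r,N-a]$ lies in $[N/3,N]$. By the Chinese remainder theorem one obtains $f(a)$ modulo a number which is at least $2^{\gamma r}$. Therefore $f(a)$ is the unique member of this residue class nearest to $v_a$.

There are at most $N$ rounds, each using at most $N$ primes not exceeding $N$. So the time is polynomial on every input. ∎

The learner also needs to know that the values of $f$, and with them the memory, do not stay small for long after stage $k$. Bounds of this type were studied in [3]. The auxiliary form needed here is obtained by constructing a linear recurrence with the pigeonhole principle. Perelli and Zannier [9] used this device together with congruences, and it also occurs in [11].

**Lemma 4.3** *Let $k$ be large, let $r$ be an integer with $2k^\theta\le r\le k/6$, and let $f$ be integer-valued of degree exactly $k$. Then one of $f(0),\ldots,f(k+4r)$ has size at least $\gamma r/3$.*

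**Proof** Let $z$ be the largest of these sizes, $N=k+2r$ and $Q=4r2^z$. Note that $N^\theta\le r\le N/6$. Every polynomial
$$g(y)=\sum_{j=0}^{2r-1}a_jf(y+j)\qquad\text{with integers } |a_j|<Q$$
satisfies $|g(y)|<Q^2/2$ for $y=0,\ldots,N$. So there are fewer than $Q^{2r}$ possibilities for its values at $N-r+1,\ldots,N$. Two of the $Q^{2r}$ choices with all $a_j\ge0$ give the same values there. Their difference is a $g$ which vanishes at these $r$ arguments and whose coefficients $a_j$ are not all zero.

The $2r$ shifts of $f$ span the same space as $f,\Delta f,\ldots,\Delta^{2r-1}f$, which are nonzero and have distinct degrees. Hence $g\ne0$. If $Q^2\le2^{\gamma r}$, then both $g$ and the zero polynomial would satisfy the conditions of Theorem 4.2 with all $v_y=0$. So $2z+2\log(4r)>\gamma r$, which gives $z\ge\gamma r/3$ for large $k$. ∎

## 5 Learning with at Least Quadratic Memory

The next learner spreads its deficit evenly over the past. It keeps the leading digits of all values and drops about $k\tau(k)=l^*(k)/k$ digits of each. Only a short window is kept exactly.

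Both theorems of this section assume $l(s)\ge\Lambda s^2$ for all large $s$. By the definition of $\sigma$ and Lemma 2.2 this implies
$$k\tau(k)\le\sigma(k)\le k/\Lambda\qquad\text{for large }k.\tag{5}$$

**Theorem 5.1** *Let $(\theta,\gamma)$ be admissible, let $\varepsilon\in(0,1)$ be rational and let $\Lambda=400/(\varepsilon\gamma)$. Let $l$ be regular and at least quadratic with $l(s)\ge\Lambda s^2$ for all large $s$. Then there is a polynomial time learner $M$ with memory $l$ and*
$$\mathrm{err}_M(k)\le k+(1+\varepsilon)^2\,\frac2\gamma\,k\tau(k)+O(k^\theta).$$

**Proof** After stage $N+1$ the memory contains $o$, a number $h\le o$, a window of the latest values, and the list of all quotients $f(y)/2^h$ with $y\le N$, rounded towards zero. Each window entry takes $o+1\le s$ bits and each quotient takes $o-h+1$ bits. If $h=o$ then all quotients are zero and the list is omitted. In stage $0$ the learner predicts $0$ and sets $h=0$. Stage $N+1$ is as follows.

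> 1. Append $f(N)$ to the window and let $r=\lceil\max\{N^\theta,(h+1)/\gamma\}\rceil$.
> 2. If $N\ge N_0$, $r\le N/6$ and the window has at least $r$ entries, run the algorithm of Theorem 4.2 and predict by interpolating its output. Here $v_y=f(y)$ inside the window, and $v_y$ is $2^h$ times the quotient outside it. Otherwise predict by interpolating the window.
> 3. Update $o$. Increase $h$ as little as possible so that $h=o$ or $(N+1)(o-h+1)\le l(s)/(1+\varepsilon)$. Shorten the old quotients accordingly and add the quotient for $f(N)$.
> 4. Cut the window down to its last $\lfloor\varepsilon l(s)/(4s)\rfloor$ entries if it is longer.

First the resource bounds are checked. Including all counters, the memory has at most
$$\frac{l(s)}{1+\varepsilon}+\frac{\varepsilon\, l(s)}4+O(\log(s+1))\ \le\ l(s)+O(1)$$
bits. The list is only written down when its length is polynomial in $s$. The algorithm of Theorem 4.2 is only run when $N^\theta$ is at most the length of the window, and then $N$ is polynomial in $s$. So the time is polynomial.

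Next $r$ is estimated. Suppose that step 3 of stage $N+1$ increases $h$, and put $t=(1+\varepsilon)(N+1)$. For the new $h$, the value $h-1$ violates the inequality in step 3. With (1) this gives
$$h<o+2-l(s)/t\le s+1-l(s)/t\le t\tau(t)+1.$$
Let $f$ have degree exactly $k$, with $k$ large, and let $N\ge k$. By Lemma 2.2 (c), the value of $h$ at the beginning of stage $N+1$ is at most $(1+\varepsilon)N\tau(k)+1$. Therefore
$$r\le\alpha N,\qquad\text{where}\quad\alpha=16k^{\theta-1}+(1+\varepsilon)\tau(k)/\gamma.$$
By (5) and the choice of $\Lambda$, one has $\alpha\le\varepsilon/6$ for large $k$. The approximations in step 2 satisfy $|f(y)-v_y|<2^h\le2^{\gamma r-1}$. So whenever the algorithm of Theorem 4.2 is run with $N\ge k/(1-2\alpha)$, one has $N-2r\ge k$ and the prediction is correct.

It remains to bound the length of the window from below. Let $r'$ be an integer with $2k^\theta\le r'\le k/6$. From $N=k+4r'$ on, Lemma 4.3 gives $s\ge\gamma r'/3$. Then step 4 has room for at least $\lfloor\varepsilon\Lambda s/4\rfloor\ge33r'$ entries. So in step 2 the window has at least
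$$\min\{N-k-4r',\ 33r'\}\tag{6}$$
entries. There are two cases.

(I): $k/(1-2\alpha)\le N\le3k$. Take $r'=\lfloor\alpha k/4\rfloor$, which lies in the permitted range. Then $N-k-4r'\ge2\alpha N-\alpha k\ge\alpha N$ and $33r'\ge3\alpha k\ge\alpha N$. So the window has at least $r$ entries. As $r\le N/6$, the algorithm of Theorem 4.2 is run and the prediction is correct.

(II): $N>3k$. Take $r'=\lfloor k/6\rfloor$. Then (6) is at least $k+1$, and both branches of step 2 give the correct prediction.

Thus the number of errors is at most
$$\frac k{1-2\alpha}+2\ \le\ k+2(1+\varepsilon)\alpha k+2.$$
This is the stated bound, and it increases with $k$ by Lemma 2.2 (c).

Finally consider degrees below a fixed threshold $k_0$. The room in step 4 tends to infinity with $n$. So from a fixed stage on the window has more than $k_0$ entries and $2N/3\ge k_0$, and both branches are correct. These degrees cause only a bounded number of errors. ∎

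Conversely, shortly after stage $k$ an error reveals only about $k$ bits. So a deficit of $l^*(k)$ bits costs about $l^*(k)/k$ additional errors. Theorem 4.2 is used here to show that these errors cannot be postponed to later stages, where they would reveal more.

**Theorem 5.2** *For every $\varepsilon\in(0,1)$ there is a $\Lambda$ with the following property. If $l$ is regular, $l(s)\ge\Lambda s^2$ for all large $s$, and $M$ has memory $l$, then for all large $k$*
$$\mathrm{err}_M(k)\ge k+(1-\varepsilon)k\tau(k).$$

**Proof** Fix an admissible pair $(\theta,\gamma)$. Choose $\eta\in(0,1/6)$ so small that $r=\lfloor\eta k\rfloor$ and $N=k+2r$ satisfy
$$2^{\eta k+N}\binom N{2r}\le2^{(1+\varepsilon)k-2}$$
for large $k$. Let $\Lambda=\max\{1/\eta,\ 2/(\gamma\eta)\}$. Let $s^*$ maximize $ks-l(s)$ and put $b=\lfloor s^*\rfloor-\mathrm{size}(k)$. Lemma 2.2 and (5) give, for large $k$,
$$k^{\Omega(1)}\le b\le\min\{\eta k,\ \gamma r-1\}.$$

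Let $F$ consist of the $2^{(k+1)b}$ polynomials of degree at most $k$ with $f(0),\ldots,f(k)\in\{0,\ldots,2^b-1\}$. They are integer-valued by Newton's formula. Each prediction in the stages $0,\ldots,k$ is correct for at most a fraction $2^{-b}$ of $F$. So all but a fraction $o(1)$ of $F$ cause $k+1$ errors in these stages.

In stage $k$ one has $s\le s^*$, so the memory has at most $L=ks^*-k^2\tau(k)+C$ bits. Apply Theorem 4.2 with $v_y=0$ for $y\le k$ and $v_y=f(y)$ for $y>k$. It shows that the members of $F$ are distinguished by their values at $k+1,\ldots,N$. For these arguments Lagrange's formula gives
$$|f(x)|=\Big|\sum_{j=0}^k(-1)^{k-j}\binom xj\binom{x-j-1}{x-k-1}f(j)\Big|<2^{b+N}\binom N{2r}.$$
Hence $f(k),\ldots,f(N)$ have size at most $\lfloor(1+\varepsilon)k\rfloor-1$.

Now apply Lemma 2.3 with this size bound, $x=k$, $w=2r$ and $q=\lfloor(1-\varepsilon)k\tau(k)\rfloor$. The fraction of $F$ which causes at most $q$ errors in the stages $k+1,\ldots,N$ is at most $2^E$, where
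$$E=L+1+2r+(q+1)(1+\varepsilon)k-(k+1)b\ \le\ -\varepsilon^2k^2\tau(k)+O(k\log k).$$
Since $k\tau(k)\ge k^{\Omega(1)}$ by Lemma 2.2, this fraction is $o(1)$. So some $f\in F$ causes more than $k+1+q$ errors. ∎

**Corollary 5.3** (a) *There are absolute constants $c_1,c_2>0$ such that, for every $\lambda>0$, the optimal number of errors with memory $\lambda s^2$ lies between $k\cdot2^{c_1/\lambda}$ and $k\cdot2^{c_2/\lambda}$ for large $k$.*

(b) *Let $l$ be regular with $l(s)/s^2\to\infty$. Every learner with memory $l$ has $\mathrm{err}_M(k)\ge k+(1-o(1))\,l^*(k)/k$. There are polynomial time learners with memory $l$ which achieve*
$$k+O\big(l^*(k)/k+k^{0.525}\big)\qquad\text{and}\qquad k+(\ln4+\varepsilon)\,l^*(k)/k+O(k^\theta),$$
*the latter for any given $\varepsilon>0$ and $\theta>7/12$.*

**Proof** (a): Here $\tau(k)=1/(4\lambda)$ and one can take $\delta=1$. Fix an admissible pair, and let $\Lambda_0\ge1$ be large enough for Theorems 5.1 and 5.2 with $\varepsilon=1/2$. For $\lambda\ge\Lambda_0$ these theorems give $k+\Theta(k/\lambda)$ errors.

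For $\lambda<\Lambda_0$, Theorem 3.2 gives the upper bound $k\cdot2^{12+1/(2\lambda)}\le k\cdot2^{(12\Lambda_0+1)/\lambda}$. Theorem 3.1 gives the lower bound $k\cdot2^{1/(4\lambda)}$ for all $\lambda$ below some absolute constant $\lambda_0>0$. For $\lambda_0\le\lambda<\Lambda_0$, a learner with memory $\lambda s^2$ also has memory $\Lambda_0s^2$. It therefore makes at least $k+k/(8\Lambda_0)$ errors, which suffices if $c_1$ is small.

(b): Theorems 5.1 and 5.2 apply for every rational $\varepsilon\in(0,1)$. The two upper bounds come from the two kinds of admissible pairs listed in Section 4, where $2/\log e=\ln4$. ∎

Together with (2) this gives the remaining rows of Table 1. If every $\theta\in(0,1)\cap\mathbb Q$ belongs to an admissible pair, as the usual conjectures on primes in short intervals predict, then $k+\Theta(k^{1/(c-1)})$ is the optimal number of errors for memory $s^c$ for every $c>2$. Unconditionally this is proved here only for $2<c\le61/21$. The exact constant between $1$ and $\ln4$ in Corollary 5.3 (b) also remains open.

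The proofs of Theorems 3.2 and 5.1 bound the last stage in which the interpolating polynomial differs from $f$. So both learners can output this polynomial as their hypothesis, and the upper bounds then also hold for the errors and mind changes of explanatory learning in the sense of [7].
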